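\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{The limits of trust in test-time collective prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In test-time collective prediction, $K$ agents combine the outputs of their pre-trained models by DeGroot averaging, and each decides from her own $n$ labeled points how much to trust the others. The consensus depends on all $Kn$ points, so one may hope that good trust scores make it as accurate as validation on the pooled data. We show that no choice of scores achieves this. On a regression problem where one of $K$ fixed models is exactly correct, every choice has excess risk $\Omega(1/(n\log K))$. In comparison, pooling gives $O(\log K/(Kn))$, and one agent alone already attains $O(\log K/n)$. The scores may be arbitrary real functions of the local data and the test point, held fixed across rounds, and the number of rounds is unlimited. If the correct model is one of $M$ given candidates, the bound becomes $\Omega(M/(Kn\log K))$. For orthogonal candidates we construct scores that match it up to logarithmic factors. The proof shows that a DeGroot consensus on independent inputs, read to constant accuracy, is subject to the same information bound as a conversation of $O(K\log K)$ bits, however slowly it is reached.
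\end{abstract}

\section{Introduction}

Parties that hold separate datasets and separately trained models often want to make a joint prediction without sharing either. A central question is then which models to believe. With pooled data this is easy: validation on $Kn$ points competes with the best of $K$ models up to an excess risk of order $\log K/(Kn)$.

\citet{mgbj} proposed a decentralized alternative, based on the consensus model of \citet{degroot}. Each agent tests the others' models on her own data and turns the results into trust scores. The agents then repeatedly replace their predictions by trust-weighted averages until they agree. For scores inversely proportional to a local mean squared error (MSE), that paper proves convergence to inverse-MSE weighting as the datasets grow, and optimality of this limit when the residuals are unbiased and uncorrelated. In its experiments, the consensus does about as well as or better than adaptive weighting on a validation set the size of \emph{one} agent's dataset.

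The inverse-MSE formula is only one possible choice. We ask how much of the validation power of \emph{all} $K$ datasets the best choice can reach. There is no obvious obstacle to reaching all of it. A row of the trust matrix can encode an agent's evaluation of every model, and the agents exchange real numbers for as long as they like. Moreover, the consensus weights involve products of scores held by different agents, just as a pooled likelihood does.

\subsection{Our work}

We give a lower bound that holds for every way of computing trust scores from local data, and rules that come close to it. Throughout, the models are fixed, labels and predictions are bounded, and one of $M\le K$ candidate models is the true regression function. Table~\ref{tab:rates} collects the results.

\begin{table}[t]
\centering
\caption{\emph{(Worst-case excess risk).} There are $K$ agents with $n$ points each, and one of $M$ candidate models is correct. The lower bound holds already for orthogonal candidates.}
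\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
Pooled data & $O(\log M/(Kn))$ & classical\\
Trust rule using one agent's data & $O(\log M/n)$ & Proposition~\ref{prop:solo}\\
\midrule
Every trust rule & $\Omega(M/(Kn\log K))$ & Theorem~\ref{thm:main}\\
Relay rule, orthogonal candidates & $O(M\log M/(Kn))$ & Theorem~\ref{thm:relay}\\
Relay rule, arbitrary candidates & $O(M^2\log M/(Kn))$ & Theorem~\ref{thm:relay}\\
\bottomrule
\end{tabular}
\end{table}

In the original setting any agent may hold the right model, so $M=K$. The best trust rule then has worst-case risk $1/n$, up to a factor $O(\log K)$ in either direction. A single agent with $O(n\log^2K)$ points has a better guarantee than the whole group, and pooling is better by a factor $\Omega(K/\log^2K)$.

The cause is the number of models to be compared. With a bounded number of candidates, suitable trust scores do attain the pooled rate. With $M$ orthogonal candidates, it is nearly optimal to split the agents into $M$ teams that each examine a single model, although every agent could have examined all of them.

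The lower bound also survives a substantial enlargement of the mechanism. Let the agents start from arbitrary bounded statistics of their data, carry out $r$ consensus runs in parallel, and combine the results by a Lipschitz function. Up to logarithmic factors, the bound drops only by a factor $r$ (Theorem~\ref{thm:runs}).

Our main tool is a statement about Markov chains with independent rows (Theorem~\ref{thm:pseudo}). It bounds the information carried by a consensus, with no dependence on the mixing time or on the numerical precision of the scores.

\subsection{Related work}

The mechanism we study is that of \citet{mgbj}. Later work uses trust-weighted consensus for training \citep{fan}, learns trust from local validation data \citep{lanier}, and analyzes DeGroot averaging of classifier scores at test time \citep{hu}. In social learning, \citet{golub} characterize when weights that do not depend on the signals average out the noise in the initial beliefs. Here the evidence enters through the weights. An impossibility result in a similar spirit is that of \citet{kahng}, on local vote delegation between two alternatives. We know of no earlier statistical lower bound, beyond the pooled one, that covers all data-dependent trust scores.

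The closest results are communication lower bounds for distributed estimation. Our hard instance is a regression version of the hide-and-seek problem of \citet{shamir}; see also \citet{acharya}. \citet{braverman} prove the corresponding bound for interactive protocols, using the factorization property of transcripts \citep{baryossef}. Lemma~\ref{lem:stat} adapts this line of argument, with a sub-Gaussian inequality of the kind used by \citet{han}, and we claim no novelty for it. These bounds require a limit on the communication or its information cost. Applied to a round-by-round simulation of DeGroot averaging, they give nothing beyond the pooled rate once there are about $M$ rounds. Our contribution is to remove all dependence on rounds and precision. \citet{sami} bound from below the communication needed to compute stationary probabilities, whereas we need an upper bound on what a consensus can reveal.

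We express that upper bound through the pseudotranscripts of \citet{prabhakaran}, which characterize the partition bound of \citet{jain}. Our construction uses a Jacobian identity as in the Kac--Rice formula, and rounding to quantiles as used for halfspaces by \citet{gopalan}. For the positive results, the idea of multiplying likelihood ratios along a chain of states goes back to \citet{hellman}.

\section{Preliminaries}

Let $2\le M\le K$ and $n\ge1$. Agent $i\in[K]$ holds a fixed model $f_i:\mathcal X\to[-1,1]$ and a dataset $\D_i$ of $n$ points. All $Kn$ points are drawn independently from an unknown distribution on $\mathcal X\times[-1,1]$, and we write $\D=(\D_1,\dots,\D_K)$. The models $f_1,\dots,f_M$ are the \emph{candidates}.

A problem is \emph{well specified} if $\E[Y\mid X]=f_\theta(X)$ for some $\theta\in[M]$. It is \emph{orthogonal} if in addition $\E[f_j(X)f_k(X)]=0$ for distinct $j,k\in[M]$. The excess squared-error risk of a data-dependent predictor $p$ is
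\[
\Risk_\theta(p)=\E\big[(p(X')-f_\theta(X'))^2\big],
\]
where the expectation is over $\D$ and an independent test point $X'$ distributed as $X$. Logarithms are natural.

\subsection{The DeGroot consensus model with arbitrary trust}

A \emph{trust rule} assigns to each agent $i$ a probability vector $(\tau_{ij})_{j\in[K]}$ that is a measurable function of $\D_i$ and the test point $x'$. These functions may differ between agents and may use full knowledge of all the models. With $T=(\tau_{ij})$, beliefs evolve by
\begin{equation}\label{eq:degroot}
p^{(t+1)}=Tp^{(t)},\qquad p_i^{(0)}=f_i(x').
\end{equation}
We require only that, for all $\D$ and $x'$, the beliefs converge to a common limit $p^*(x')$. This holds whenever $T$ has a single closed class that is aperiodic. In that case $p^*(x')=\sum_jw_jf_j(x')$, where $w$ is the stationary distribution of $T$. Algorithm~1 of \citet{mgbj} is a trust rule, for any neighborhood size and distance.

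\subsection{A family of regression problems}\label{sec:family}

For $\Delta\in(0,1)$, the family $\mathcal H(M,\Delta)$ consists of $M$ problems indexed by $\theta\in[M]$:
\[
X\sim\mathrm{Unif}\{-1,1\}^M,\qquad Y\in\{-1,1\},\qquad \E[Y\mid X]=\Delta X_\theta .
\]
The models are $f_j(x)=\Delta x_j$ for $j\le M$, and $f_j=f_1$ for $j>M$. Each candidate is thus a linear model in one feature, and exactly one candidate uses the right feature. These problems are orthogonal. The same model is optimal at every test point, so local and global benchmarks coincide.

\section{The limits of DeGroot aggregation}

We first state the lower bound, then the structural result behind it, and finally an extension to several consensus runs. All proofs are in Appendix~\ref{app:proofs}.

\subsection{A lower bound for every trust rule}

\begin{theorem}[Lower bound for all trust rules]\label{thm:main}
There is a universal constant $c>0$ such that, for all $2\le M\le K$ and $n\ge1$, the following holds with $\Delta^2=cM/(Kn\log K)$. On $\mathcal H(M,\Delta)$, every trust rule satisfies
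\[
\frac1M\sum_{\theta=1}^M\Risk_\theta(p^*)\;\ge\;\frac{\Delta^2}{16}\;=\;\frac{c}{16}\cdot\frac{M}{Kn\log K}.
\]
\end{theorem}

The rule may be tailored to the family. It may also use shared or private randomness, since we can condition on it. Equally weighted averaging of the candidates has risk below $\Delta^2$ here. So on this family no trust rule improves by more than a constant factor on ignoring the data.

\subsection{The information carried by a consensus}

Following \citet{prabhakaran}, call a random variable $\Pi$ a \emph{pseudotranscript} if its conditional density given the data, with respect to a fixed measure, factorizes as
\[
q(\pi\mid\D)=\prod_{i=1}^K\psi_i(\pi,\D_i),\qquad\psi_i\ge0 .
\]
Its \emph{cost} is $\log\int\max_{\D}q(\pi\mid\D)\,d\pi$. The transcript of a $B$-bit conversation is a pseudotranscript of cost at most $B$. A pseudotranscript need not come from any conversation, but the factorization is all that the statistical argument needs.

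\begin{theorem}[A consensus has cost $O(K\log K)$]\label{thm:pseudo}
Let $K\ge2$ and $\eta\in(0,1)$. For each $i$, let $\D_i$ range over a finite set, and let $\mu_i$ be a distribution with full support on that set. Suppose that row $i$ of $T$ and the initial belief $p_i^{(0)}\in[0,1]$ are functions of $\D_i$, and that a consensus $p^*$ is reached for every $\D$. Then there is a pseudotranscript $\Pi$ of cost at most
\[
K\log(36K^7/\eta^3),
\]
and a function $\hat p$ with values in $[0,1]$, such that $\E|\hat p(\Pi)-p^*|\le\eta$ whenever the $\D_i$ are independent with laws $\nu_i\le2\mu_i$.
\end{theorem}

The proof does not simulate the iteration. It approximates $p^*$ by an absorption probability, which solves a system of $K$ equations, one per agent. Adding a little noise to each equation gives the solution a density, equal to a product over the agents times a Jacobian determinant. The determinant couples the agents, but it expands into nonnegative terms that each factorize. The index of a term, together with the solution, is a pseudotranscript.

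This pseudotranscript could still be expensive, because an agent can hide her whole dataset in the orders of magnitude of her scores. We therefore round each \emph{ratio} of two of her transition rates to one of polynomially many quantiles. The rounded ratios need not belong to any Markov chain. However, the equations stay monotone, and this is enough to show that the solution barely moves on average.

\subsection{Several consensus runs}

An \emph{$(r,\Lambda)$-mechanism} carries out $r$ parallel runs of the iteration~\eqref{eq:degroot}, each of which reaches a consensus. In each run, agent $i$ chooses both her trust scores and an initial belief in $[-1,1]$ as functions of $(\D_i,x')$. The prediction is $p(x')=F_{x'}(p_1^*,\dots,p_r^*)$, where $F_{x'}:[-1,1]^r\to\R$ does not depend on the data and is $\Lambda$-Lipschitz for the $\ell_1$ norm.

\begin{theorem}[Lower bound for $r$ runs]\label{thm:runs}
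There is a universal constant $c'>0$ such that, for all $2\le M\le K$ and $n,r,\Lambda\ge1$, the following holds with $\Delta^2=c'M/(rKn\log(rKn\Lambda))$. On $\mathcal H(M,\Delta)$, every $(r,\Lambda)$-mechanism satisfies $\frac1M\sum_\theta\Risk_\theta(p)\ge\Delta^2/16$.
\end{theorem}

Some regularity of $F_{x'}$ is necessary. Without it, the agents could write their datasets into disjoint digits of a single average.

\section{Rules that approach the limit}

When $M=K$, Theorem~\ref{thm:main} is matched up to a factor $O(\log^2K)$ by a rule that discards all datasets but one.

\begin{proposition}[One agent's data]\label{prop:solo}
There is a trust rule that depends on $\D_1$ only and has $\Risk_\theta(p^*)\le8\log M/(n+1)$ on every well-specified problem.
\end{proposition}

With fewer candidates, the remaining agents can do much more. Fix a strongly connected directed graph on $[M]$. Give each edge $e=(j,k)$ a reference function $g_e:\mathcal X\to[-1,1]$ and an ordered team of agents from $\{M+1,\dots,K\}$. The teams are disjoint and of equal size. Member $u$ of the team of $e$ computes
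\begin{equation}\label{eq:pass}
a_u=\exp\Big(-\frac n8+\frac1{32}\sum_{(x,y)\in\D_u}\big[(y-f_j(x))^2-(y-g_e(x))^2\big]\Big)\in(0,1].
\end{equation}
In the \emph{relay rule}, she places trust $a_u$ on the next member, or on $k$ if she is last, and trust $1-a_u$ on $j$. Candidate $j$ places trust $\alpha=1/(4K^2n)$ on the first member of each outgoing team and keeps the rest. Unassigned agents trust agent~1 only. A random walk crosses a team with probability $\prod_ua_u$, so the evidence of its members is multiplied.

\begin{theorem}[Relays pool the data of a team]\label{thm:relay}
There is a universal constant $C$ such that, for all $2\le M\le K$ and $n\ge1$:
\begin{enumerate}
\item[(a)] some trust rule has $\Risk_\theta(p^*)\le CM\log M/(Kn)$ on every orthogonal problem;
\item[(b)] some trust rule has $\Risk_\theta(p^*)\le CM^2\log M/(Kn)$ on every well-specified problem.
\end{enumerate}
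\end{theorem}

Finally, running one consensus per candidate recovers the pooled rate.

\begin{proposition}[$M$ runs suffice]\label{prop:runs}
There is an $(M,Kn)$-mechanism with $\Risk_\theta(p)\le128\log M/(Kn)$ on every well-specified problem.
\end{proposition}

By Theorem~\ref{thm:runs}, this number of runs is optimal up to logarithmic factors when $\Lambda$ is polynomial in $Kn$.

\section{Discussion}

When any of the $K$ agents may hold the right model, redesigning the trust scores cannot make the group worth more than $O(\log^2K)$ of its members in the worst case. To do substantially better, the mechanism itself has to change, for example by reaching a consensus on the loss of each model. Such a change is compatible with keeping the data local.

Our lower bounds concern scores that stay fixed across rounds and depend on the data only through the agent's own dataset. They do not cover scores revised during the discussion, or nonlinear uses of the full vector $w$. They treat the models as fixed, which is a case that any guarantee for arbitrary pre-trained models must include.

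Two gaps remain. We have not determined the logarithmic factors. And for non-orthogonal candidates with $1\ll M\ll K$, we only locate the loss relative to pooling between $M$ and $\min\{M^2,K\}$, up to logarithms.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Two lemmas on balance equations}

Let $V=\{0,1,\dots,K+1\}$. We extend every $h\in(0,1)^K$ by $h_0=0$ and $h_{K+1}=1$. For each $i\in[K]$, let $\rho^i=(\rho^i_{jk})_{j,k\in V\setminus\{i\}}$ be any array of positive numbers, and define
\begin{equation}\label{eq:S}
S_i(h)=\log\sum_{j\in V\setminus\{i\}}\frac{(h_i-h_j)_+}{\sum_{k\in V\setminus\{i\}}\rho^i_{jk}\,(h_k-h_i)_+}.
\end{equation}
The terms $j=0$ and $k=K+1$ make $S_i$ finite and locally Lipschitz on $(0,1)^K$. As a function of the differences $h_i-h_j$, it is nondecreasing in each, and strictly increasing in $h_i-h_0$.

\begin{lemma}[Comparison and solvability]\label{lem:mono}
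Let $I\subseteq[K]$.
\begin{enumerate}
\item[(i)] If $h_j\le h_j'$ for all $j\in[K]\setminus I$ and $S_i(h)\le S_i(h')$ for all $i\in I$, then $h\le h'$.
\item[(ii)] For any $\xi\in\R^I$ and any fixed values $h_j\in(0,1)$, $j\in[K]\setminus I$, the equations $S_i(h)=\xi_i$, $i\in I$, have exactly one solution in $(0,1)^I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise $h_i-h_i'$ has a positive maximum, attained at some $i\in I$. Then $h_i-h_j\ge h_i'-h_j'$ for all $j\in V$, strictly for $j=0$. Hence $S_i(h)>S_i(h')$, a contradiction.

(ii) Uniqueness follows from (i). Choose $0<a<b<1$ so that the fixed values lie in $(a,b)$ and, for all $i\in I$,
\[
\log\frac{a}{\rho^i_{0,K+1}(1-a)}<\xi_i<\log\frac{b}{\rho^i_{0,K+1}(1-b)}.
\]
On the box $[a,b]^I$, formula~\eqref{eq:S} gives $S_i<\xi_i$ when $h_i=a$, and $S_i>\xi_i$ when $h_i=b$. So the points of the box with $S_i\le\xi_i$ for all $i\in I$ form a nonempty compact set. Take one that maximizes $\sum_{i\in I}h_i$. If $S_i<\xi_i$ there, then $h_i<b$. Raising $h_i$ slightly keeps $S_i\le\xi_i$ and raises no other $S_j$, which contradicts maximality.
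\end{proof}

Call $(j,k)$ a \emph{bracket} of $i$ at $h$ if $h_j<h_i<h_k$. Then $j\ne K+1$ and $k\ne0$, so at most $K^2$ pairs can ever be brackets of $i$. For a bracket, put
\[
\Psi_{ijk}(h)=\log\frac{h_i-h_j}{h_k-h_i},\qquad s_{jk}=\log\rho^i_{jk}-\Psi_{ijk}(h).
\]
With $j$ ranging over the states below $h_i$ and $k$ over those above, \eqref{eq:S} reads
\begin{equation}\label{eq:Gamma}
S_i(h)=\Gamma(s),\qquad\Gamma(s):=\log\sum_j\Big(\sum_ke^{s_{jk}}\Big)^{-1}.
\end{equation}
For $\delta>0$, let $\varphi$ and $\Phi$ be the density and distribution function of the uniform law on $[-\delta,\delta]$. The next bound will control both the rounding error and the cost.

\begin{lemma}[Only balanced brackets matter]\label{lem:deriv}
The numbers $\lambda_{jk}(s)=-\partial\Gamma/\partial s_{jk}$ are positive, and for all $s$,
\[
\varphi(\Gamma(s))\,\lambda_{jk}(s)\le\frac{e^\delta}{2\delta}\,e^{-|s_{jk}|}.
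\]
\end{lemma}

\begin{proof}
With $b_j=\sum_ke^{s_{jk}}$ we have $\lambda_{jk}=e^{s_{jk}-\Gamma}/b_j^2$. The inequality $b_j\ge e^{s_{jk}}$ gives $\lambda_{jk}\le e^{-s_{jk}-\Gamma}$. The inequality $b_j\ge e^{-\Gamma}$ gives $\lambda_{jk}\le e^{s_{jk}+\Gamma}$. Finally, $\varphi(\Gamma)=0$ unless $|\Gamma|\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pseudo}}

Set $\delta=\eta/K$ and $m=\lceil12K^4/\eta^2\rceil$, and write $p=p^{(0)}$.

\paragraph{Step 1: an absorbing chain.}
For $\alpha>0$, consider the continuous-time chain on $V$ that is absorbed at $0$ and $K+1$. Its rates out of $i\in[K]$ are
\[
\gamma_{ij}=\tau_{ij}+\alpha^2\ \ (j\in[K]\setminus\{i\}),\qquad
\gamma_{i0}=\alpha(1-p_i)+\alpha^2,\qquad
\gamma_{i,K+1}=\alpha p_i+\alpha^2 .
\]
They are positive and depend only on $\D_i$. Let $h^\circ\in(0,1)^K$ be the vector of probabilities of absorption at $K+1$. It is the unique solution of $\sum_{j\ne i}\gamma_{ij}(h_j-h_i)=0$, $i\in[K]$. These equations say that $((1+\alpha)\mathrm{Id}-T)h^\circ=\alpha(p+\alpha\zeta)$ for a vector $\zeta$ with $\|\zeta\|_\infty\le K+1$. Hence
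\[
h^\circ=\sum_{t\ge0}\frac{\alpha}{(1+\alpha)^{t+1}}\,T^t(p+\alpha\zeta).
\]
Since $T^tp\to p^*\mathbf 1$, we get $h^\circ\to p^*\mathbf 1$ as $\alpha\to0$. There are finitely many $\D$, so we can fix $\alpha$ such that, for all of them,
\begin{equation}\label{eq:err1}
|h_1^\circ-p^*|\le\eta/4 .
\end{equation}
No later bound depends on $\alpha$.

\paragraph{Step 2: adding noise.}
Define $S_i$ by~\eqref{eq:S} with $\rho^i_{jk}=\gamma_{ik}/\gamma_{ij}$. Let $\xi_1,\dots,\xi_K$ be uniform on $[-\delta,\delta]$, independent of each other and of $\D$. Let $H$ solve $S_i(H)=\xi_i$ for all $i$, as provided by Lemma~\ref{lem:mono}. Explicitly,
\[
\sum_{j\ne i}\gamma_{ij}(H_i-H_j)_+=e^{\xi_i}\sum_{k\ne i}\gamma_{ik}(H_k-H_i)_+ .
\]
So $H$ is the vector of absorption probabilities of the chain in which each $\gamma_{ik}$ with $H_k>H_i$ is multiplied by $e^{\xi_i}$.

We use the forest formula \citep[Chapter~6, \S3]{fw}. Give each cycle-free map $A:[K]\to V$ the weight $\prod_i\gamma_{i,A(i)}$. The formula states that the probability of absorption at a given end, starting from state $1$, is the fraction of the total weight carried by maps whose iterates lead from $1$ to that end.

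Our change of rates multiplies every weight by a factor between $e^{-\sum_i(\xi_i)_-}$ and $e^{\sum_i(\xi_i)_+}$. The log-odds of $H_1$ and $h_1^\circ$ therefore differ by at most $\sum_i|\xi_i|\le\eta$. The logistic function is $\frac14$-Lipschitz, so
\begin{equation}\label{eq:err2}
|H_1-h_1^\circ|\le\eta/4 .
\end{equation}

\paragraph{Step 3: rounding the ratios.}
For each $(i,j,k)$, let $G_{ijk}$ be the set of quantiles $\min\{b:\mu_i(\rho^i_{jk}\le b)\ge l/m\}$, $l\in[m]$. Let $\tilde\rho^i_{jk}$ be the smallest element of $G_{ijk}$ that is at least $\rho^i_{jk}$. Each open gap between consecutive quantiles, and the one below the first, has probability at most $1/m$ under $\mu_i$. Thus, for every $b$ and every $\nu_i\le2\mu_i$,
\begin{equation}\label{eq:round}
\nu_i\big(\rho^i_{jk}\le b<\tilde\rho^i_{jk}\big)\le2/m .
\end{equation}
Define $\tilde S_i$ and $\tilde s_{jk}$ from the rounded array. Then $\tilde s\ge s$ and $\tilde S_i\le S_i$.

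Fix $h$. We pass from $s$ to $\tilde s$ one coordinate at a time and apply Lemma~\ref{lem:deriv}:
\[
\Phi(S_i(h))-\Phi(\tilde S_i(h))\le\frac{e^\delta}{2\delta}\sum_{(j,k)}\int_\R\mathbf 1\{s_{jk}\le z<\tilde s_{jk}\}\,e^{-|z|}\,dz .
\]
Taking the expectation over $\D_i\sim\nu_i$ and using~\eqref{eq:round} gives
\begin{equation}\label{eq:flip}
\mathbb P\big(\tilde S_i(h)\le\xi_i\le S_i(h)\big)\le\frac{e^\delta}{2\delta}\cdot K^2\cdot\frac4m\le\frac{6K^2}{\delta m}\le\frac{\eta}{2K}.
\end{equation}

\paragraph{Step 4: rounding barely moves the solution.}
Let $H^{(i)}$ be the solution, for the same $\xi$, when equations $1,\dots,i$ are rounded and the others are not. Then $H^{(0)}=H$, and we put $\tilde H=H^{(K)}$.

The systems for $H^{(i-1)}$ and $H^{(i)}$ differ only in equation $i$. Condition on $(\D_j,\xi_j)_{j\ne i}$, which leaves the law of $(\D_i,\xi_i)$ unchanged. For $y\in(0,1)$, let $h(y)$ solve the $K-1$ common equations with $h_i=y$. The curve $y\mapsto h(y)$ is now fixed, and it is nondecreasing by Lemma~\ref{lem:mono}(i). Both solutions lie on it.

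Apply Lemma~\ref{lem:mono}(i) with $I=[K]$. If $S_i(h(y))<\xi_i$, then $h(y)\le H^{(i-1)}$ and $h(y)\ne H^{(i-1)}$, so $H_i^{(i-1)}>y$. Likewise, $S_i(h(y))>\xi_i$ implies $H_i^{(i-1)}<y$. The same holds for $\tilde S_i$ and $H^{(i)}$. Hence the $i$th coordinates of the two solutions lie strictly on the same side of $y$, unless
\[
\tilde S_i(h(y))\le\xi_i\le S_i(h(y)).
\]

Now fix $u\in(0,1)$ and consider the upward closed set $\{y:h_1(y)\ge u\}$. If it is empty or all of $(0,1)$, the events $\{H_1^{(i-1)}\ge u\}$ and $\{H_1^{(i)}\ge u\}$ coincide. Otherwise, take $y$ to be its infimum. By the previous paragraph and~\eqref{eq:flip}, the two events differ with probability at most $\eta/(2K)$. Integrating over $u$ and summing over $i$ gives $\E|\tilde H_1-H_1|\le\eta/2$. With~\eqref{eq:err1} and~\eqref{eq:err2},
\begin{equation}\label{eq:err}
\E|\tilde H_1-p^*|\le\eta .
\end{equation}

\paragraph{Step 5: the density factorizes.}
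Fix $\D$. By Lemma~\ref{lem:mono}, $\tilde S=(\tilde S_1,\dots,\tilde S_K)$ is a bijection from $(0,1)^K$ to $\R^K$, and it is locally Lipschitz. By the change of variables formula, $\tilde H=\tilde S^{-1}(\xi)$ has density
\begin{equation}\label{eq:density}
|\det\nabla\tilde S(h)|\,\prod_i\varphi(\tilde S_i(h)).
\end{equation}
We may restrict to the set $\Omega$ of points with distinct coordinates, whose complement is null. On $\Omega$ the brackets are locally constant, and~\eqref{eq:Gamma} gives $\nabla\tilde S_i=\sum_{(j,k)}\lambda_{ijk}\nabla\Psi_{ijk}$. Here $\lambda_{ijk}=\lambda_{jk}(\tilde s)$ is positive and depends only on $h$ and $\D_i$.

Let $\sigma=((j_i,k_i))_{i\in[K]}$ be a choice of one possible bracket per agent. Define
\[
\Omega_\sigma=\{h\in\Omega:h_{j_i}<h_i<h_{k_i}\text{ for all }i\},\qquad
\Psi^\sigma=(\Psi_{ij_ik_i})_{i\in[K]}:\Omega_\sigma\to\R^K .
\]
Neither depends on the data. The matrix $\nabla\Psi^\sigma$ has nonpositive off-diagonal entries and nonnegative row sums. By Gershgorin's theorem its eigenvalues have nonnegative real parts, so $\det\nabla\Psi^\sigma\ge0$. For $h\in\Omega_\sigma$, put
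\begin{equation}\label{eq:q}
q(\sigma,h\mid\D)=\det\nabla\Psi^\sigma(h)\,\prod_i\varphi(\tilde S_i(h))\,\lambda_{ij_ik_i}\;\ge0,
\end{equation}
and put $q=0$ otherwise.

The determinant is linear in each row, so $\sum_\sigma q(\sigma,h\mid\D)$ equals~\eqref{eq:density}. Thus $q(\cdot\mid\D)$ is the density of a random pair $\Pi=(\sigma,\tilde H)$. The determinant in~\eqref{eq:q} is free of the data, and the $i$th factor involves only $\D_i$. So $\Pi$ is a pseudotranscript. By~\eqref{eq:err}, $\hat p(\Pi)=\tilde H_1$ has the required accuracy.

\paragraph{Step 6: the cost.}
The map $\Psi^\sigma$ is injective on $\Omega_\sigma$. Indeed, $\Psi^\sigma(h)=z$ means that $h_i=(h_{j_i}+e^{z_i}h_{k_i})/(1+e^{z_i})$ for all $i$. These are the absorption equations of a Markov chain determined by $\sigma$ and $z$. This chain can reach $K+1$ from every $i\in[K]$, because $h$ strictly increases along the steps $i\to k_i$. So the equations have only one solution.

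By Lemma~\ref{lem:deriv}, for every $\D_i$,
\[
\varphi(\tilde S_i(h))\,\lambda_{ijk}\le\frac{e^\delta}{2\delta}\sum_{b\in G_{ijk}}e^{-|\log b-\Psi_{ijk}(h)|}.
\]
The right side does not depend on the data. Substituting $z=\Psi^\sigma(h)$ gives
\[
\int_{\Omega_\sigma}\max_\D q(\sigma,h\mid\D)\,dh
\le\prod_i\Big(\frac{e^\delta}{2\delta}\sum_{b\in G_{ij_ik_i}}\int_\R e^{-|\log b-z_i|}\,dz_i\Big)\le\Big(\frac{em}{\delta}\Big)^K .
\]
There are at most $K^{2K}$ choices of $\sigma$, and $m\le13K^4/\eta^2$. The cost is therefore at most $K\log(eK^2m/\delta)\le K\log(36K^7/\eta^3)$. \qed

\subsection{Proofs of the lower bounds}

In $\mathcal H(M,\Delta)$, each dataset ranges over the finite set $(\{-1,1\}^M\times\{-1,1\})^n$. Let $\mu$ be the uniform law on this set. Let $\mu_\theta$ be the law of one dataset under problem $\theta$, and let $\E_\theta$ denote expectation under that problem. Put $c_0=1/2500$.

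\begin{lemma}[Hide-and-seek for pseudotranscripts]\label{lem:stat}
Let $g(\D)\in[-1,1]$, let $\Pi$ be a pseudotranscript of cost at most $B>0$, and let $\hat g(\Pi)\in[-1,1]$. Suppose that $\E|\hat g-g|\le1/12$ whenever the datasets are independent with laws at most $2\mu$. If
\begin{equation}\label{eq:small}
n\Delta^2\le c_0\min\{M/B,\ 1/\log K\},
\end{equation}
then there is $a\in[-1,1]$ with $\frac1M\sum_\theta|\E_\theta g-a|\le1/4$.
\end{lemma}

\begin{proof}
Let $\beta=\operatorname{artanh}\Delta$ and $v=n\beta^2$. By~\eqref{eq:small}, $\Delta\le1/2$ and $v\le2n\Delta^2\le1/4$. For one dataset, let $U_\theta=\beta\sum_{(x,y)}yx_\theta$. Under $\mu$, the $nM$ signs $yx_\theta$ are independent and uniform. Moreover, $d\mu_\theta/d\mu=e^{U_\theta}/\E_\mu e^{U_\theta}$.

\emph{Clipping.} Let $\bar U_\theta$ be $U_\theta$ clipped to $[-\frac14,\frac14]$. Put $L_\theta=e^{\bar U_\theta}/\E_\mu e^{\bar U_\theta}$ and $\nu_\theta=L_\theta\,\mu$. By symmetry and Jensen's inequality, both normalizers are at least $1$. In particular $e^{-1/2}\le L_\theta\le e^{1/4}$, so $\frac12\le L_\theta\le2$. With $t=1/(4v)\ge1$,
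\begin{align*}
\TV(\mu_\theta,\nu_\theta)&\le\E_\mu|e^{U_\theta}-e^{\bar U_\theta}|
\le\E_\mu\big[e^{|U_\theta|}\mathbf 1\{|U_\theta|>\tfrac14\}\big]\\
&\le e^{-(t-1)/4}\,\E_\mu e^{t|U_\theta|}\le2e^{-(t-1)/4+t^2v/2}\le3e^{-1/(32v)}.
\end{align*}
Since $v\le2c_0/\log K$, it follows that $2K\,\TV(\mu_\theta,\nu_\theta)\le6K^{-38}\le1/12$.

\emph{One agent.} Flipping one sign changes $L_\theta$ by at most $2\beta e^{1/4}$. The bounded differences inequality \citep{mcdiarmid} states that a function $Z$ of $n$ independent variables, each of which can change it by at most $d$, satisfies $\E e^{t(Z-\E Z)}\le e^{t^2nd^2/8}$. So $\E_\mu e^{t(L_\theta-1)}\le e^{vt^2}$ for all real $t$. The $L_\theta$ are independent under $\mu$. For any law $\kappa$ on datasets and any real $t_1,\dots,t_M$, the variational formula for relative entropy therefore gives
\[
\KL(\kappa\|\mu)\ge\sum_\theta\big[t_\theta(\E_\kappa L_\theta-1)-vt_\theta^2\big].
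\]
Optimizing each $t_\theta$ yields
\begin{equation}\label{eq:level1}
\sum_\theta(\E_\kappa L_\theta-1)^2\le4v\,\KL(\kappa\|\mu).
\end{equation}

\emph{All agents.} Let $Q_0$ and $Q_\theta$ be the laws of $\Pi$ under $\mu^{\otimes K}$ and $\nu_\theta^{\otimes K}$. By the factorization, the posterior of $\D$ given $\Pi=\pi$ under $\mu^{\otimes K}$ is a product $\bigotimes_i\kappa_i^\pi$. Hence
\[
\frac{dQ_\theta}{dQ_0}(\pi)=\prod_i\big(1+\epsilon_{i\theta}(\pi)\big),\qquad\epsilon_{i\theta}(\pi)=\E_{\kappa_i^\pi}L_\theta-1 .
\]
Here $\epsilon_{i\theta}\ge-1/2$ and $\E_{Q_0}\epsilon_{i\theta}=0$. Using $-\log(1+\epsilon)\le-\epsilon+\epsilon^2$ and then~\eqref{eq:level1},
\[
\sum_\theta\KL(Q_0\|Q_\theta)\le\E_{Q_0}\sum_{i,\theta}\epsilon_{i\theta}^2\le4v\,\E_{Q_0}\sum_i\KL(\kappa_i^\Pi\|\mu)=4v\,I(\D;\Pi).
\]
For any density $q'$ we have $I(\D;\Pi)\le\E\log\big(q(\Pi\mid\D)/q'(\Pi)\big)$. Taking $q'$ proportional to $\max_\D q(\cdot\mid\D)$ gives $I(\D;\Pi)\le B$. So the average of $\KL(Q_0\|Q_\theta)$ over $\theta$ is at most $4vB/M\le8c_0$. By Pinsker's inequality, the average of $2\,\TV(Q_0,Q_\theta)$ is at most $4\sqrt{c_0}\le1/12$.

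Finally, let $a=\E_{Q_0}\hat g$. Then
\[
|\E_\theta g-a|\le2K\,\TV(\mu_\theta,\nu_\theta)+\tfrac1{12}+2\,\TV(Q_0,Q_\theta),
\]
and averaging over $\theta$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x'$ and let $g=p^*(x')/\Delta\in[-1,1]$. Rescale the beliefs from $[-\Delta,\Delta]$ to $[0,1]$, apply Theorem~\ref{thm:pseudo} with $\eta=1/24$, and put $\hat g=2\hat p-1$. The cost is at most $B=26K\log K$. With $c=c_0/26$, condition~\eqref{eq:small} holds. Let $a$ be the number given by Lemma~\ref{lem:stat}. Since $x'_\theta=\pm1$, we have $|a-x'_\theta|=1-ax'_\theta$, and so
\[
\frac1M\sum_\theta\E_\theta|g-x'_\theta|\ge\frac1M\sum_\theta|a-x'_\theta|-\frac14\ge\frac34-\Big|\frac1M\sum_\theta x'_\theta\Big| .
\]
Now average over $x'$, whose law does not depend on $\theta$. The mean of $M\ge2$ uniform signs is an average of means of two such signs, so its expected absolute value is at most $1/2$. Thus $|g-X'_\theta|$ has mean at least $1/4$ over $\theta$, $\D$ and $X'$. Its mean square is then at least $1/16$. Multiplying by $\Delta^2$ proves the theorem.
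\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:runs}]
Fix $x'$, and let $g$ be $p(x')/\Delta$ clipped to $[-1,1]$. Clipping does not increase the distance to $x'_\theta$. Rescale each run to $[0,1]$ and apply Theorem~\ref{thm:pseudo} with $\eta=\Delta/(24r\Lambda)$. Draw the $r$ pseudotranscripts independently given $\D$. Together they form a pseudotranscript of cost at most $B=rK\log(36K^7/\eta^3)$. Let $\hat g$ be computed like $g$, with each consensus replaced by its approximation. Then $\E|\hat g-g|\le2r\Lambda\eta/\Delta=1/12$.

Put $\ell=\log(rKn\Lambda)\ge\log K$ and assume $c'\le1/4$. Since $\log(1/\Delta)\le\ell+\log(1/c')$, we have $B\le C_1rK\ell\log(e/c')$ for a universal constant $C_1$. Therefore
\[
n\Delta^2B/M\le C_1c'\log(e/c'),\qquad n\Delta^2\le c'/\log K .
\]
So~\eqref{eq:small} holds for a small universal $c'$. The proof now ends like that of Theorem~\ref{thm:main}.
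\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:solo}]
We use the progressive mixture rule \citep{catoni,jrt}. Given $N$ i.i.d.\ points, let $w^{(t)}$ be the distribution on $[M]$ proportional to $\exp(-\frac18\sum_{s\le t}(y_s-f_j(x_s))^2)$, and let $\hat w=\frac1{N+1}\sum_{t=0}^Nw^{(t)}$. For labels and predictions in $[-1,1]$, the expected squared error of $\sum_j\hat w_jf_j$ exceeds that of the best candidate by at most $8\log M/(N+1)$. With $N=Kn$, this is the pooled rate in Table~\ref{tab:rates}.

Let agent~1 compute $\hat w$ from $\D_1$. Since $w^{(0)}$ is uniform, $\hat w_1\ge\alpha:=1/(M(n+1))$. She sets $\tau_{1j}=\alpha\hat w_j/\hat w_1$ for $2\le j\le M$ and keeps the remaining trust, which is positive. Every other agent $i$ sets $\tau_{i1}=\alpha$ and $\tau_{ii}=1-\alpha$. The chain has a single closed class, which is aperiodic. The vector $\hat w$, padded with zeros, satisfies detailed balance. Hence $p^*=\sum_j\hat w_jf_j$.
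\end{proof}

The last two proofs share two standard observations. Write $\|\cdot\|$ for the $L^2$ norm under the law of $X$, and $d_j=\|f_j-f_\theta\|$.

First, let $g,g':\mathcal X\to[-1,1]$ and $Z=(Y-g'(X))^2-(Y-g(X))^2$. Then $|Z|\le4$ and $\E Z^2\le16\|g-g'\|^2$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:mgf}
\E Z=\|g-g'\|^2\quad\Longrightarrow\quad\E e^{-Z/32}\le e^{-\|g-g'\|^2/64}.
\end{equation}
The premise holds when $g=f_\theta$. In an orthogonal problem it also holds when $g=0$ and $g'=f_j$ with $j\in[M]\setminus\{\theta\}$.

Second, let $w_1,\dots,w_M$ be random nonnegative weights with sum at most $1$. Then
\begin{equation}\label{eq:jensen}
\E w_j\le Me^{-Nd_j^2/64}\ \text{ for all }j\ne\theta\quad\Longrightarrow\quad\E\sum_{j\le M}w_jd_j^2\le\frac{128\log M}{N}.
\end{equation}
Indeed, assign the missing mass to $\theta$. Jensen's inequality then bounds $\exp(\frac N{64}\E\sum_jw_jd_j^2)$ by $1+\sum_{j\ne\theta}e^{Nd_j^2/64}\,\E w_j\le M^2$.

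\begin{proof}[Proof of Theorem~\ref{thm:relay}]
Consider a relay rule whose teams each hold $N$ points in total. The chain has a single closed class, which is aperiodic, and its stationary law $w$ does not depend on $x'$. A member of the team of $(j,k)$ has weight $\alpha w_j$ times the product of the $a_u$ of her predecessors. Unassigned agents have weight zero. So the non-candidates have total weight at most $\alpha K$, and by convexity
\begin{equation}\label{eq:convex}
\Risk_\theta(p^*)\le\E\sum_{j\le M}w_jd_j^2+\frac1{Kn}.
\end{equation}
Let $q_{jk}=e^{N/8}\prod_ua_u$, with the product over the team of $(j,k)$, and let $q_{jk}=0$ for non-edges. These variables are independent. Of the flow $\alpha w_j$ that enters the team, a fraction $e^{-N/8}q_{jk}$ reaches $k$ and the rest returns to $j$. Stationarity at the candidates therefore reads
\begin{equation}\label{eq:balance}
w_j\sum_kq_{jk}=\sum_kw_kq_{kj},\qquad j\in[M].
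\end{equation}

(a) If $K<2M$, use Proposition~\ref{prop:solo}. Otherwise take the directed cycle on $[M]$, with $g_e=0$ and teams of size $\lfloor K/M\rfloor-1\ge K/(3M)$. Write $q_j$ for the variable of the edge leaving $j$. By~\eqref{eq:balance}, $w_jq_j$ does not depend on $j$, so $w_j\le q_\theta/q_j$. For $j\ne\theta$, independence and~\eqref{eq:mgf} give
\[
\E w_j\le\E[q_\theta]\,\E[1/q_j]\le e^{-N(\|f_\theta\|^2+\|f_j\|^2)/64}=e^{-Nd_j^2/64}.
\]
Now apply~\eqref{eq:jensen} and~\eqref{eq:convex} with $N\ge Kn/(3M)$.

(b) If $K<M^2$, use Proposition~\ref{prop:solo}. Otherwise take all $M(M-1)$ edges, with $g_{(j,k)}=f_k$ and teams of size $\lfloor K/M^2\rfloor\ge K/(2M^2)$. Equation~\eqref{eq:balance} at $\theta$ gives $w_j\le q_{j\theta}^{-1}\sum_kq_{\theta k}$ for $j\ne\theta$. By~\eqref{eq:mgf}, $\E q_{\theta k}\le1$ and $\E q_{j\theta}^{-1}\le e^{-Nd_j^2/64}$. By independence, $\E w_j\le Me^{-Nd_j^2/64}$. Now apply~\eqref{eq:jensen} and~\eqref{eq:convex} with $N\ge Kn/(2M^2)$.
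\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:runs}]
In run $j\in[M]$, trust is uniform and each agent starts from one quarter of the empirical MSE of $f_j$ on her data. Then $p_j^*$ is one quarter of the pooled empirical MSE. Output $\sum_{j\le M}w_jf_j(x')$, where $w$ is the probability vector proportional to $\exp(-Kn\,p_j^*/8)$. The partial derivatives of this output are at most $Kn/4$ in absolute value, so this is an $(M,Kn)$-mechanism. By~\eqref{eq:mgf}, $\E w_j\le\E[w_j/w_\theta]\le e^{-Knd_j^2/64}$. Convexity and~\eqref{eq:jensen} with $N=Kn$ complete the proof.
\end{proof}

\end{document}
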